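# Modularized Koopman models on arbitrary digraphs: full error bounds and optimal data requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularized Extended Dynamic Mode Decomposition (EDMD) learns one bilinear Koopman model per subsystem of a network and then couples these models. Guo, Schaller, Worthmann and Streif showed that its estimation error vanishes in the large-data limit if the interconnection is acyclic or satisfies a small-gain condition. We remove these conditions and determine the sharp data rate. We then bound the distance to the true trajectory, which includes the projection error. Consider $s$ subsystems of dimension $d$ with vector fields in $H^\tau$, $\tau>d/2+1$. A de-aliased variant of the method reaches accuracy $\varepsilon$ with probability $1-\delta$ from $\mathcal O\big(\varepsilon^{-d/(\tau-d/2)}\log\frac{s}{\varepsilon\delta}\big)$ random sample points per subsystem, on every digraph and every finite horizon. No method achieves the same guarantee with a smaller order of samples. We also prove full error bounds for the unmodified method with spline dictionaries, and for a version based on the Koopman operator.

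## 1. Introduction

The Koopman operator describes a nonlinear flow by its linear action on observables. EDMD [2] and generator EDMD (gEDMD) [3] approximate this action by regression on a finite dictionary. Their error consists of an estimation error, caused by finite data, and a projection error, caused by the finite dictionary.

For a single system, both errors have been studied in detail. Sampling bounds are given in [4, 5, 6], and $L^2$-bounds for finite elements, including the associated transport equation, in [7]. Pointwise one-step bounds for kernel EDMD are proved in [8] and extended to bilinear models in [9]. Forecast bounds based on invariance diagnostics appear in [11].

To pass from small residuals to convergence of trajectories, the lifted models must be stable uniformly in the dictionary. Čukarska et al. [10] show that gEDMD can lack this property. Under a quasi-contractivity assumption, they prove $L^2$-convergence of trajectories of autonomous systems, without a rate.

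For interconnected systems, Guo, Schaller, Worthmann and Streif [1] introduced modularized gEDMD (mgEDMD). Their main results [1, Propositions 4.2, 4.4, 4.6, 4.7] state that, for fixed dictionaries, the learned network converges in probability to the network of projected generators. No rate is given. Unless the digraph is acyclic, they require a small-gain condition whose gains grow like $Te^{\nu T}$ in the horizon $T$. Here $\nu$ involves the norms of the projected generators, which are in general unbounded as the dictionaries grow. The projection error and the operator version are left open in [1].

### 1.1. Contribution

All results below hold on arbitrary digraphs and finite horizons. The coupling enters only through a bound $M$ on the total size of the vector fields acting on one subsystem, and $M$ need not be small. Let $h$ bound the fill distance of the sample points, called sites, and put $\alpha=\tau-d/2$.

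1. For fixed dictionaries, $\mathcal O(\varepsilon^{-2}\log(2s/\delta))$ sites per subsystem give estimation error $\varepsilon$, and this order is sharp for mgEDMD (Theorem 4.1, Remark 4.2). This replaces the four propositions of [1].
2. A de-aliased Fourier variant follows the *true* trajectory with pointwise error $\mathcal O(h^\alpha)$ (Theorem 4.5). The resulting data requirement is optimal among all methods, jointly in $\varepsilon$, $\delta$ and $s$ (Theorem 5.1). These are our main results.
3. With spline dictionaries, the unmodified algorithm of [1] has full error $\mathcal O(h^{\alpha-1})$ (Theorem 4.6). An operator version with time step $\Delta$ has full error $\mathcal O(\Delta+h^{\alpha-1})$, with no condition linking $\Delta$ and $h$ (Theorem 4.7).

Interpolating the vector fields and solving the resulting nonlinear equation would also give the rate $h^\alpha$. What is new is that this rate is attained by coupled *bilinear* models, which are lifted only once and have no more observables than sites. We are not aware of an earlier convergence rate for the full error of such networks.

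Several of our tools are classical. These are Sobolev energy estimates for transport (cf. [12]), mollifier commutators (cf. [13]), de-aliasing [14], sampling inequalities for scattered points (cf. [15]), and lower bounds from bump functions hidden between the sites (cf. [18]). Nested dictionaries also occur in [6], and the view of EDMD as an orthogonal interpolation projection comes from [8]. Related stability arguments concern Koopman generators on kernel spaces [16] and kernel collocation [17].

### 1.2. Organization of the article

Section 2 recalls mgEDMD, and Section 3 describes the schemes with growing dictionaries. Section 4 contains the error bounds, and Section 5 proves optimality. Section 6 lists what remains open. Two auxiliary lemmas are proved in the appendix.

### 1.3. Nomenclature

Let $[1:s]=\{1,\dots,s\}$. We write $|\cdot|$ for the Euclidean and spectral norms, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|_{\infty,D}$ for the supremum norm on $D$. We set
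$$(u,w)_{k,D}=\sum_{|\gamma|=k}\frac{k!}{\gamma!}\int_D\partial^\gamma u\,\partial^\gamma w,\qquad |u|_{k,D}^2=(u,u)_{k,D}.$$
The fill distance of a finite set $X\subset\mathbb X$ is $\max_{y\in\mathbb X}\min_{\xi\in X}|y-\xi|_\infty$. The positive constants $c,C$ may change from line to line.

## 2. Koopman-based representation of interconnected systems

### 2.1. The interconnected model

Given a digraph on $[1:s]$ with in-neighbour sets $\mathcal N_i$, consider
$$\dot x_i=f_i(x_i)+\sum_{j\in\mathcal N_i}G_{ij}(x_i)x_j,\qquad x_i(0)=x_i^0\in\mathbb R^{n_i}.\tag{2.1}$$
Some $G_{ij}$ may vanish. Let $\mathcal J_i=\{(j,r):j\in\mathcal N_i,\ r\in[1:n_j]\}$, and let $g_{i,(j,r)}$ be the $r$-th column of $G_{ij}$. Put
$$F_i^v=f_i+\sum_{c\in\mathcal J_i}v_c\,g_{i,c}.$$
If $v$ is a full state vector, only its entries in $\mathcal J_i$ are read. Then (2.1) becomes $\dot x_i=F_i^x(x_i)$.

In a norm to be specified, we assume
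$$\|f_i\|+\sum_{c\in\mathcal J_i}\|g_{i,c}\|\le M,\qquad i\in[1:s].\tag{2.2}$$
Every network whose fields have finite norm satisfies this for some $M$. It implies
$$\|F_i^v\|\le M\max\{1,|v|_\infty\},\qquad \|F_i^v-F_i^w\|\le M|v-w|_\infty.\tag{2.3}$$

### 2.2. Modularized generator EDMD

The Koopman generator of a vector field $F$ is $\varphi\mapsto F\cdot\nabla\varphi$. For a vector of observables $\Phi_i$ and sites $X_i$, its gEDMD matrix is
$$L_i[F]=\Big(\sum_{\xi\in X_i}D\Phi_i(\xi)F(\xi)\Phi_i(\xi)^\top\Big)\Big(\sum_{\xi\in X_i}\Phi_i(\xi)\Phi_i(\xi)^\top\Big)^\dagger.\tag{2.4}$$

Algorithm 1 of [1] computes $L_i[F_i^v]$ for $v=0$ and for the unit vectors, and extends the result affinely in $v$. We use the same sites $X_i$ for all these inputs. Since (2.4) is linear in $F$, the affine extension equals $L_i[F_i^v]$. The coupled surrogate is therefore
$$\dot{\hat z}_i=L_i[F_i^{\hat x}]\hat z_i,\qquad \hat z_i(0)=\Phi_i(x_i^0),\qquad \hat x_i=P_i\hat z_i.\tag{2.5}$$
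In [1], the coordinate maps are entries of $\Phi_i$, and $P_i$ selects them.

Replacing the sums in (2.4) by expectations gives the projected generators $\bar L_i[F]$. We denote the corresponding solution of (2.5) by $\bar z,\bar x$. The estimation error is $\hat x-\bar x$, and the full error is $\hat x-x$.

## 3. Modularized EDMD with growing dictionaries

For the full error we take $n_i=d$ for all $i$. Smaller subsystems can be padded with constant states. We normalize the geometry to
$$\mathbb K=[-3,3]^d\ \subset\ \mathbb X=[-\pi,\pi]^d\ \subset\ \Omega=(-4,4)^d.$$
The sites lie in $\mathbb X$. An initial state is *admissible* if the solution of (2.1) stays in $\mathbb K^s$ on $[0,T]$. No set is assumed to be invariant.

Fix an integer $\tau>d/2+1$, so that $\alpha=\tau-d/2>1$. Except in Subsection 4.1, $\|F\|$ denotes the $H^\tau(\Omega)$-norm. Let $\mathcal F(M)$ be the class of systems on the given digraph that satisfy (2.2) in this norm. We also fix two cutoff functions:

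- $\chi\in C_c^\infty((-\pi,\pi)^d)$ with $\chi=1$ on $\mathbb K$;
- $\chi_0\in C_c^\infty(\Omega)$ with $\chi_0=1$ on $[-\frac72,\frac72]^d$.

A matrix $L$ *represents* an operator $A$ on the span of $\Phi$ if $A(\mathbf a^\top\Phi)=\mathbf a^\top L\Phi$ for all $\mathbf a$.

### 3.1. De-aliased Fourier dictionaries

Identify $\mathbb X$ with the torus. Let $\mathbb T_n$ be the space of real trigonometric polynomials with frequencies $|k|_\infty\le n$, and let $\Pi_n$ be the Fourier projection onto it. The constant $c_0=c_0(d,\tau)$ below is fixed in the proof of Theorem 4.5.

**Algorithm 1 (de-aliased mgEDMD).** The input consists of a number $h$ and sites $X_i$ of fill distance at most $h$. Put $n=\lfloor c_0/h\rfloor$.

1. Divide $\mathbb X$ into $\lfloor\pi/(2h)\rfloor^d$ congruent cubes. For each cube, keep one site within $|\cdot|_\infty$-distance $h$ of its centre. This gives $Y_i\subset X_i$.
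2. Compute the gEDMD matrices of the fields $\chi F_i^v$ on $Y_i$, using the real Fourier basis of $\mathbb T_{2n}$.
3. Delete all rows and columns that do not belong to $\mathbb T_n$. Call the result $L_i[F_i^v]$.
4. Let $\Phi_i$ be the Fourier basis of $\mathbb T_n$, and let the $r$-th row of $P_i$ hold the coefficients of $\Pi_n(\chi y_r)$. Couple the models by (2.5).

The matrices remain linear in the vector field. As in [1], data are thus needed only for $v=0$ and the unit vectors.

### 3.2. Polyharmonic spline dictionaries

Let $\mathcal P$ be the space of polynomials of degree less than $\tau$. Put $E(y)=|y|^{2\tau-d}$ for odd $d$ and $E(y)=|y|^{2\tau-d}\log|y|$ for even $d$. Define
$$\mathbb V_X=\Big\{p+\sum_{\xi\in X}a_\xi E(\cdot-\xi):\ p\in\mathcal P,\ \sum_{\xi\in X}a_\xi q(\xi)=0\ \text{ for all }q\in\mathcal P\Big\}$$
and $BL=\{u\in H^\tau_{\rm loc}(\mathbb R^d):|u|_{\tau,\mathbb R^d}<\infty\}$.

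We use the following theorem of Duchon [19]. Suppose that $X$ is unisolvent, that is, no nonzero element of $\mathcal P$ vanishes on $X$. Then $\mathbb V_X\subset BL$, every function $u$ on $X$ has a unique interpolant $I_Xu\in\mathbb V_X$, and
$$(\varphi,w)_{\tau,\mathbb R^d}=0\qquad\text{for all }\varphi\in\mathbb V_X\text{ and all }w\in BL\text{ with }w|_X=0.\tag{3.1}$$

The space $\mathbb V_X$ has dimension $|X|$ and contains the coordinate maps, so the algorithm of [1] applies without change. Its regression has zero residual. Hence $L_i[F]$ represents $\varphi\mapsto I_{X_i}(F\cdot\nabla\varphi)$.

### 3.3. A version using the Koopman operator

Fix $i$ and let $q=|\mathcal J_i|$. Choose a simplex in $\mathbb R^q$ that contains $[-4,4]^q$, with vertices $v^0,\dots,v^q$ and barycentric coordinates $\lambda_{i,\nu}(v)$. For input design in bilinear EDMD, see also [20].

Let $S_{i,\nu}$ be the time-$\Delta$ flow of $F_i^{v^\nu}$. EDMD with the dictionary $\mathbb V_{X_i}$ and the snapshots $(\xi,S_{i,\nu}(\xi))$, $\xi\in X_i$, gives a matrix $K_{i,\nu}$ representing $\varphi\mapsto I_{X_i}(\varphi\circ S_{i,\nu})$. We set
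$$\hat z_i(k+1)=\sum_{\nu=0}^q\lambda_{i,\nu}(\hat x(k))K_{i,\nu}\hat z_i(k),\qquad \hat z_i(0)=\Phi_i(x_i^0),\qquad \hat x_i=P_i\hat z_i.\tag{3.2}$$
This is the bilinear model of [1, Section 3.2], fitted to these snapshots.

We write $M'$ for a bound on all $\|F_i^{v^\nu}\|$. It need not grow with the in-degree. Indeed, take positive numbers $\gamma_c\ge\|g_{i,c}\|$ with $\sum_c\gamma_c\le2M$, and put $v^0=-4(1,\dots,1)$ and $v^c=v^0+16M\gamma_c^{-1}e_c$. On $[-4,4]^q$, the coordinates $\lambda_{i,c}(v)=(v_c+4)\gamma_c/(16M)$ are nonnegative with sum at most one. For this simplex, $M'=20M$ is a valid bound.

## 4. Finite-data error bounds on arbitrary digraphs

We first treat the setting of [1]. We then prove a propagation lemma whose constants do not involve the norms of the generator matrices, and apply it to the schemes of Section 3.

### 4.1. Estimation error bounds for fixed dictionaries

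In this subsection, $X_i$ consists of at least $m$ i.i.d. uniform points in a compact set $\mathbb X_i\subset\mathbb R^{n_i}$, and (2.2) refers to the supremum norm on $\mathbb X_i$. Each $\Phi_i$ consists of at most $N$ functions of class $C^1$, which are linearly independent in $L^2(\mathbb X_i)$ and include the coordinates. Choose $B,\lambda>0$ such that $|\Phi_i|,|D\Phi_i|\le B$ on $\mathbb X_i$ and all eigenvalues of $\mathbb E[\Phi_i\Phi_i^\top]$ are at least $\lambda$.

**Theorem 4.1.** *For $R,T>0$ there is $C=C(N,B,\lambda,M,R,T)$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $m\ge C\varepsilon^{-2}\log(2s/\delta)$. Then, with probability at least $1-\delta$, the solution $\hat x$ exists on $[0,T]$ and*
$$\max_{t\in[0,T]}|\hat x(t)-\bar x(t)|_\infty\le\varepsilon,$$
*simultaneously for all $x^0\in\prod_i\mathbb X_i$ for which $\bar x$ exists and satisfies $|\bar x|_\infty\le R$ on $[0,T]$.*

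*Proof.* Fix $i$ and a field $F$. Put $\Gamma=\mathbb E[\Phi_i\Phi_i^\top]$ and $W=\mathbb E[D\Phi_iF\Phi_i^\top]$, and let $\hat\Gamma,\hat W$ be the empirical means. With $\mu=B^2/\lambda$ we have $|\bar L_i[F]|\le\mu\|F\|$.

Apply Hoeffding's inequality to each entry. Outside an event of probability at most $4N^2e^{-m\theta^2/2}$,
$$|\hat\Gamma-\Gamma|\le NB^2\theta,\qquad|\hat W-W|\le NB^2\theta\|F\|.$$
If $N\mu\theta\le\frac12$, then $|\hat\Gamma^{-1}|\le2/\lambda$, and so
$$|L_i[F]-\bar L_i[F]|=\big|\big(\hat W-W-\bar L_i[F](\hat\Gamma-\Gamma)\big)\hat\Gamma^{-1}\big|\le2N\mu(1+\mu)\theta\|F\|.$$

We use this for the at most $2s^2N$ fields $f_i,g_{i,c}$, and put $\rho=R+1$. By linearity, with probability at least $1-8s^2N^3e^{-m\theta^2/2}$,
$$|L_i[F_i^v]-\bar L_i[F_i^v]|\le\eta:=2N\mu(1+\mu)\rho M\theta\qquad\text{for all }i\text{ and }|v|_\infty\le\rho.\tag{4.1}$$

Let $a=\mu\rho M$, so that $|\bar z_i|\le Z:=Be^{aT}$ on $[0,T]$. Put $\mathsf e=\max_i|\hat z_i-\bar z_i|$, which dominates $|\hat x-\bar x|_\infty$. We have
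$$\tfrac{d}{dt}(\hat z_i-\bar z_i)=L_i[F_i^{\hat x}](\hat z_i-\bar z_i)+(L_i-\bar L_i)[F_i^{\hat x}]\bar z_i+\bar L_i[F_i^{\hat x}-F_i^{\bar x}]\bar z_i.$$
Suppose $\eta\le1$. As long as $\mathsf e\le1$, (2.3) and (4.1) give
$$\mathsf e(t)\le\eta ZT+(a+1+\mu MZ)\int_0^t\mathsf e(\sigma)\,d\sigma,$$
and hence $\mathsf e(t)\le\eta ZTe^{(a+1+\mu MZ)T}$.

Choose $\theta=c\varepsilon$, with $c$ so small that $N\mu\theta\le\frac12$, $\eta\le1$, and the last bound is at most $\varepsilon$. Then $\mathsf e$ never reaches $1$, so $\hat z$ exists on $[0,T]$. The failure probability is at most $\delta$ for the stated $m$. ∎

For the one-norm used in [1], replace $\varepsilon$ by $\varepsilon/(sN)$. If a separate sample is drawn for each input, apply the same estimate to $f_i$ and $f_i+g_{i,c}$. Then (4.1) holds with an extra factor $1+2\max_i|\mathcal J_i|$, and the rest of the proof is unchanged.

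**Remark 4.2.** The order is sharp for mgEDMD. Take $s$ uncoupled copies of $\dot x=x^2$ on $[-1,1]$ with independent samples, the dictionary $\{x\}$, $x_i^0=\frac12$ and $T=1$. Then $\bar L_i=0$ and $L_i=\sum\xi^3/\sum\xi^2$.

By symmetry and the Paley–Zygmund inequality, there are $c_1,c_2>0$ such that a sum of $b$ terms $\xi^3$ is at least $c_1\sqrt b$ with probability at least $c_2$, for every $b\ge1$. For small $\varepsilon$, split the sample into blocks of size at most $b_0=\lfloor(c_1/3\varepsilon)^2\rfloor$. With probability at least $p=c_2^{\lceil m/b_0\rceil}$ we get $L_i\ge3\varepsilon$, and the error exceeds $\varepsilon$. Success with probability $1-\delta\ge\frac12$ requires $(1-p)^s\ge1-\delta$, hence $sp\le2\delta$. For large $s/\delta$, this forces $m\ge c\varepsilon^{-2}\log(s/\delta)$.

### 4.2. Propagation of the full error

We return to the setting of Section 3. For one subsystem, let $\mathbb V$ be the span of the dictionary, $A[F]$ the operator represented by $L_i[F]$, and $p_r=(P_i\Phi_i)_r$.

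**Assumption 4.3.** There are $\kappa,\eta>0$ such that, for each subsystem, $\mathbb V$ carries an inner product and a linear map $Q:\mathbb V\to C^1(\mathbb K)$ with the following properties, for all $\varphi\in\mathbb V$, $F\in H^\tau(\Omega;\mathbb R^d)$ and $r\in[1:d]$:

- **(S)** $\langle A[F]\varphi,\varphi\rangle_{\mathbb V}\le\kappa\|F\|\|\varphi\|_{\mathbb V}^2$.
- **(C)** $\|QA[F]\varphi-F\cdot\nabla Q\varphi\|_{\infty,\mathbb K}\le\eta\|F\|\|\varphi\|_{\mathbb V}$.
- **(Q)** $\|Q\varphi-\varphi\|_{\infty,\mathbb K}\le\eta\|\varphi\|_{\mathbb V}$ and $\|\nabla Q\varphi\|_{\infty,\mathbb K}\le\kappa\|\varphi\|_{\mathbb V}$.
- **(R)** $\|p_r\|_{\mathbb V}\le\kappa$ and $\|Qp_r-y_r\|_{\infty,\mathbb K}\le\eta$.

The map $Q$ is used only in the analysis.

**Lemma 4.4.** *Let Assumption 4.3 hold. There is $C=C(d,\tau,M,\kappa)$ such that, if $Ce^{CT}\eta<1$, then for every system in $\mathcal F(M)$ and every admissible $x^0$ the solution of (2.5) exists on $[0,T]$ and*
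$$|\hat x(t)-x(t)|_\infty\le Ce^{Ct}\eta,\qquad t\in[0,T].$$

*Proof.* Put $\mathsf e=|\hat x-x|_\infty$. By (Q) and (R), $\mathsf e(0)\le(1+\kappa)\eta<1$. Suppose that the solution exists and $\mathsf e\le1$ on $[0,t]$. On this interval $|\hat x|_\infty\le4$, so $\|F_i^{\hat x}\|\le4M$.

Fix $i$ and $r$, and solve the backward equation
$$\dot u(\sigma)=-A[F_i^{\hat x(\sigma)}]u(\sigma),\qquad u(t)=p_r,$$
in $\mathbb V$. With $\omega=4\kappa M$, (S) gives $\|u(\sigma)\|_{\mathbb V}\le\kappa e^{\omega(t-\sigma)}$. Write $u=\mathbf a^\top\Phi_i$. Then $\dot{\mathbf a}=-L_i[F_i^{\hat x}]^\top\mathbf a$, so $\mathbf a^\top\hat z_i$ is constant. Hence
$$\hat x_{i,r}(t)=u(0)(x_i^0).$$

Now follow the true trajectory and put $\psi(\sigma)=(Qu(\sigma))(x_i(\sigma))$. By (R) and (Q),
$$|\psi(t)-x_{i,r}(t)|\le\eta,\qquad|\psi(0)-\hat x_{i,r}(t)|\le\kappa\eta e^{\omega t}.$$
Moreover,
$$\dot\psi=\Big[(F_i^x-F_i^{\hat x})\cdot\nabla Qu+\big(F_i^{\hat x}\cdot\nabla Qu-QA[F_i^{\hat x}]u\big)\Big](x_i).$$
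By (2.3), Sobolev embedding, (Q) and (C), we get $|\dot\psi(\sigma)|\le C(\mathsf e(\sigma)+\eta)e^{\omega(t-\sigma)}$. Integrating and maximizing over $i$ and $r$ yields
$$e^{-\omega t}\mathsf e(t)\le C\eta(1+t)+C\int_0^te^{-\omega\sigma}\mathsf e(\sigma)\,d\sigma.$$

Gronwall's inequality gives the claimed bound as long as $\mathsf e\le1$. By the smallness hypothesis, $\mathsf e$ never reaches $1$. Each $\hat z_i$ then solves a linear equation with bounded coefficients, so it cannot blow up in $[0,T]$. ∎

### 4.3. Full error bounds for de-aliased Fourier dictionaries

**Theorem 4.5.** *There are $c_0,h_0>0$ depending only on $d,\tau$, and $C=C(d,\tau,M)$, with the following property. Let all $X_i$ have fill distance at most $h\le h_0$, and let $Ce^{CT}h^\alpha<1$. For every digraph, every system in $\mathcal F(M)$ and every admissible $x^0$, the model of Algorithm 1 has a solution on $[0,T]$, and*
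$$|\hat x(t)-x(t)|_\infty\le Ce^{Ct}h^{\tau-d/2},\qquad t\in[0,T].$$
*Subsystem $i$ uses at most $\min\{|X_i|,Ch^{-d}\}$ observables.*

*Proof.* We verify Assumption 4.3 with $\kappa=C$ and $\eta=Ch^\alpha$. In this proof, constants depend only on $d,\tau$, and function spaces are periodic. We equip $\mathbb V=\mathbb T_n$ with $\|\varphi\|_{\mathbb V}^2=\|\varphi\|_{L^2}^2+|\varphi|_\tau^2$.

*Step 1: a sampling inequality.* Let $h\le1$. The cubes of Algorithm 1 have side $\ell\in[4h,8h]$, so each contains its chosen site in its interior. Put $\|w\|_Y^2=\ell^d\sum_{\xi\in Y_i}|w(\xi)|^2$.

By the Sobolev and Poincaré inequalities and scaling, the oscillation of $w\in H^\tau$ on such a cube $K$ is at most $C\sum_{k=1}^\tau\ell^{k-d/2}|w|_{k,K}$. Comparing $w$ with the step function given by its sampled values, we obtain
$$\big|\|w\|_Y-\|w\|_{L^2}\big|\le C\sum_{k=1}^\tau\ell^k|w|_k.\tag{4.2}$$

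For $w\in\mathbb T_{2n}$ we have $|w|_k\le(2n\sqrt d)^k\|w\|_{L^2}$, and $\ell n\le8c_0$. We fix $c_0\le1$ so small that (4.2) implies $\|w\|_{L^2}\le2\|w\|_Y$ on $\mathbb T_{2n}$. We put $h_0=c_0/4$, so that $n\ge\max\{4,c_0/(2h)\}$.

It follows that $\dim\mathbb T_{2n}\le|Y_i|$, which proves the claim on the number of observables. Also, the least-squares projection $\Lambda$ onto $\mathbb T_{2n}$ is well defined, and
$$\|\Lambda w\|_{L^2}\le2\|\Lambda w\|_Y\le2\|w\|_Y.\tag{4.3}$$

*Step 2: the aliasing term.* Put $G=\chi F$ and $G_n=\Pi_nG$. Both have $H^\tau$-norm at most $C\|F\|$. Steps 2 and 3 of the algorithm give $A[F]\varphi=\Pi_n\Lambda(G\cdot\nabla\varphi)$. Since $G_n\cdot\nabla\varphi\in\mathbb T_{2n}$ is reproduced by $\Lambda$,
$$A[F]\varphi=\Pi_n(G_n\cdot\nabla\varphi)+\mathcal E\varphi,\qquad\mathcal E\varphi=\Pi_n\Lambda\big((G-G_n)\cdot\nabla\varphi\big).\tag{4.4}$$

For $0\le k\le\tau$ we have $|G-G_n|_k\le Cn^{k-\tau}\|F\|$. Thus (4.2) gives $\|G-G_n\|_Y\le Cn^{-\tau}\|F\|$. Together with (4.3) and $\|\nabla\varphi\|_\infty\le C\|\varphi\|_{\mathbb V}$, this yields
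$$\|\mathcal E\varphi\|_{L^2}\le Cn^{-\tau}\|F\|\|\varphi\|_{\mathbb V}.\tag{4.5}$$

*Step 3: stability.* Since $\mathcal E\varphi\in\mathbb T_n$, (4.5) gives $\|\mathcal E\varphi\|_{\mathbb V}\le C\|F\|\|\varphi\|_{\mathbb V}$. The projection $\Pi_n$ is orthogonal for both parts of the inner product. Hence, by Lemma A.1,
$$\langle\Pi_n(G_n\cdot\nabla\varphi),\varphi\rangle_{\mathbb V}=(G_n\cdot\nabla\varphi,\varphi)_0+(G_n\cdot\nabla\varphi,\varphi)_\tau\le C\|F\|\|\varphi\|_{\mathbb V}^2.$$
This proves (S).

*Step 4: consistency.* Write $w[k]$ for the Fourier coefficients of $w$. Since $\tau>d/2+1$, the Cauchy–Schwarz inequality gives, for $\rho\ge1$,
$$\sum_k|k|\,|w[k]|\le C\|w\|_{H^\tau},\qquad\sum_{|k|_\infty>\rho}|w[k]|\le C\rho^{-\alpha}\|w\|_{H^\tau}.\tag{4.6}$$

Fix an even Lipschitz function $\vartheta:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. Let $Q$ be the Fourier multiplier with symbol $\vartheta(k/n)$. Then $Q\Pi_n=Q$. Properties (Q) and (R) follow from (4.6), because $Qp_r=Q(\chi y_r)$ and $\chi=1$ on $\mathbb K$.

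On $\mathbb K$ we have $F=G$. There, by (4.4),
$$QA[F]\varphi-F\cdot\nabla Q\varphi=Q\mathcal E\varphi+(G_n-G)\cdot\nabla Q\varphi+\big[Q(G_n\cdot\nabla\varphi)-G_n\cdot\nabla Q\varphi\big].$$
The first term is at most $Cn^{d/2}\|\mathcal E\varphi\|_{L^2}\le Cn^{-\alpha}\|F\|\|\varphi\|_{\mathbb V}$ in modulus. The second obeys the same bound by (4.6). The third is at most
$$\sum_{|k|_\infty,|l|_\infty\le n}|G[k]|\,|l|\,|\varphi[l]|\,\Big|\vartheta\Big(\frac{k+l}n\Big)-\vartheta\Big(\frac ln\Big)\Big|.$$

Terms with $|k|_\infty,|l|_\infty\le n/4$ vanish. If $|k|_\infty>n/4$, we bound the last factor by $1$. In the remaining terms $|l|_\infty>n/4$, and we bound the last factor by $C|k|/n$ and $|l|$ by $Cn$. By (4.6), the sum is at most
$$\sum_{|k|_\infty>n/4}|G[k]|\sum_l|l|\,|\varphi[l]|+C\sum_k|k|\,|G[k]|\sum_{|l|_\infty>n/4}|\varphi[l]|\le Cn^{-\alpha}\|F\|\|\varphi\|_{\mathbb V}.$$
This proves (C), and Lemma 4.4 applies. ∎

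### 4.4. Full error bounds for spline dictionaries

The unmodified algorithm needs neither thinning nor any separation of the sites. Our bound for it is weaker by one power of $h$.

**Theorem 4.6.** *There are $h_0=h_0(d,\tau)$ and $C=C(d,\tau,M)$ with the following property. Let all $X_i$ have fill distance at most $h\le h_0$, and let $Ce^{CT}h^{\alpha-1}<1$. For every digraph, every system in $\mathcal F(M)$ and every admissible $x^0$, the mgEDMD model (2.4)–(2.5) with dictionaries $\mathbb V_{X_i}$ has a solution on $[0,T]$, and*
$$|\hat x(t)-x(t)|_\infty\le Ce^{Ct}h^{\alpha-1},\qquad t\in[0,T].$$

*Proof.* Write $X=X_i$ and take $Q$ from Lemma A.2. On $BL$ define
$$\langle u,w\rangle_X=(u,w)_{\tau,\mathbb R^d}+\int_{\mathbb K}Qu\,Qw.$$
Given $u\in BL$, the Bramble–Hilbert lemma provides $p\in\mathcal P$ with $\|u-p\|_{H^\tau(\Omega)}\le C|u|_{\tau,\mathbb R^d}$. Since $p=Qu-Q(u-p)$ on $\mathbb K$, (A.1) gives $\|p\|_{L^2(\mathbb K)}\le C\|u\|_X$. All norms on $\mathcal P$ are equivalent, so
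$$\|u\|_{H^\tau(\Omega)}\le C\|u\|_X.\tag{4.7}$$
In particular, $\|\cdot\|_X$ is a norm, and we use it on $\mathbb V_X$. Because $Q$ only reads values on $X$, (3.1) shows that $I_X$ is the orthogonal projection of $BL$ onto $\mathbb V_X$.

Let $G\in H^\tau$ have compact support in $\Omega$, and let $u\in BL\cap H^{\tau+1}(\Omega)$. Then $G\cdot\nabla u\in BL$. We estimate the two parts of the inner product by Lemma A.1 and (A.1), respectively. With (4.7) this gives
$$\langle G\cdot\nabla u,u\rangle_X\le C\|G\|\|u\|_X^2.\tag{4.8}$$

The derivatives of $E$ of order $k\le\tau+1$ are $\mathcal O\big(|y|^{2\tau-d-k}(1+|\log|y||)\big)$ near zero. They are locally square integrable because $\tau>d/2+1$. Thus $\mathbb V_X\subset H^{\tau+1}(\Omega)$. For $\varphi\in\mathbb V_X$, orthogonality and (4.8) yield
$$\langle A[F]\varphi,\varphi\rangle_X=\langle I_X(\chi_0F\cdot\nabla\varphi),\varphi\rangle_X=\langle\chi_0F\cdot\nabla\varphi,\varphi\rangle_X\le C\|F\|\|\varphi\|_X^2.$$
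This is (S).

Next, $QI_X=Q$, so
$$QA[F]\varphi-F\cdot\nabla Q\varphi=\big(Q(F\cdot\nabla\varphi)-F\cdot\nabla\varphi\big)+F\cdot\nabla(\varphi-Q\varphi).$$
As $H^{\tau-1}(\Omega)$ is an algebra, (A.2) and (4.7) give
$$\|Q(F\cdot\nabla\varphi)-F\cdot\nabla\varphi\|_{\infty,\mathbb K}\le Ch^{\alpha-1}\|F\|\|\varphi\|_X.\tag{4.9}$$
Together with (A.3), this proves (C) with $\eta=Ch^{\alpha-1}$. Property (Q) follows from (A.2), (A.3) and (4.7). Property (R) holds because $p_r=y_r\in\mathcal P$. Lemma 4.4 completes the proof. ∎

### 4.5. Full error bounds for the operator version

**Theorem 4.7.** *Let $\tau>d/2+2$, and let $h_0$ be as in Theorem 4.6. There is $C=C(d,\tau,M,M')$ with the following property. Let all $X_i$ have fill distance at most $h\le h_0$, and let $\eta=\Delta+h^{\alpha-1}$ satisfy $Ce^{CT}\eta<1$. For every digraph, every system in $\mathcal F(M)$ and every admissible $x^0$, the model (3.2) satisfies*
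$$|\hat x(k)-x(k\Delta)|_\infty\le Ce^{Ck\Delta}(\Delta+h^{\alpha-1}),\qquad k\Delta\le T.$$

*Proof.* Fix $i$ and keep the notation of the previous proof. Since $\Delta<1/C$, the snapshot trajectories stay in $[-\frac72,\frac72]^d$. We may therefore regard $S_{i,\nu}$ as the flow of $\chi_0F_i^{v^\nu}$. For $|v|_\infty\le4$, the operator
$$\mathcal K(v)\varphi=\sum_\nu\lambda_{i,\nu}(v)I_X(\varphi\circ S_{i,\nu})$$
is a convex combination.

*Step 1: stability.* Let $S^t$ be the flow of a field $G\in H^\tau$ with compact support in $\Omega$, and let $\varphi\in BL$. If $G$ and $\varphi$ are smooth, then $u=\varphi\circ S^t$ solves $\partial_tu=G\cdot\nabla u$. Hence (4.8) gives
$$\|\varphi\circ S^t\|_X\le e^{C\|G\|t}\|\varphi\|_X.$$
In general, mollify $G$ and $\varphi$. The right-hand sides converge, and the compositions converge locally uniformly. Since $\|\cdot\|_X$ is lower semicontinuous under locally uniform convergence, the bound persists. As $I_X$ is an orthogonal projection, we obtain
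$$\|\mathcal K(v)\varphi\|_X\le e^{\omega\Delta}\|\varphi\|_X,\qquad\omega=CM'.\tag{4.10}$$

*Step 2: consistency.* By (4.7) and $\tau>d/2+2$, we have $\|\varphi\|_{C^2(\Omega)}\le C\|\varphi\|_X$. Thus, on $\mathbb X$,
$$\varphi\circ S_{i,\nu}=\varphi+\Delta\,F_i^{v^\nu}\cdot\nabla\varphi+\mathcal O(\Delta^2\|\varphi\|_X).$$
We average over $\nu$, apply $Q$, and use (A.1) and (4.9). On $\mathbb K$, this gives
$$Q\mathcal K(v)\varphi=Q\varphi+\Delta\,F_i^v\cdot\nabla\varphi+\mathcal O(\Delta\,\eta\|\varphi\|_X).\tag{4.11}$$

Let $t_l=l\Delta$. The function $\sigma\mapsto\dot x_i(\sigma)\cdot\nabla\varphi(x_i(\sigma))$ has Lipschitz constant at most $C\|\varphi\|_X$. Integrating $\dot x_i\cdot\nabla Q\varphi(x_i)$ and using (A.3), we get
$$Q\varphi(x_i(t_{l+1}))=\big[Q\varphi+\Delta\,F_i^{x(t_l)}\cdot\nabla\varphi\big](x_i(t_l))+\mathcal O(\Delta\,\eta\|\varphi\|_X).\tag{4.12}$$

*Step 3: coupling.* Put $\mathsf e_l=|\hat x(l)-x(t_l)|_\infty$, so that $\mathsf e_0=0$. Assume inductively that $\mathsf e_l\le1$ for $l<k$. Define $u_k=y_r$ and $u_l=\mathcal K(\hat x(l))u_{l+1}$. As in Lemma 4.4, $\hat x_{i,r}(k)=u_0(x_i^0)$. By (4.10), $\|u_l\|_X\le Ce^{\omega(t_k-t_l)}$.

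The numbers $\psi_l=(Qu_l)(x_i(t_l))$ satisfy $\psi_k=x_{i,r}(t_k)$ and $|\psi_0-\hat x_{i,r}(k)|\le C\eta e^{\omega t_k}$. Subtracting (4.11) from (4.12) with $\varphi=u_{l+1}$ gives
$$|\psi_{l+1}-\psi_l|\le C\Delta(\eta+\mathsf e_l)\|u_{l+1}\|_X.$$
Summing over $l$ and maximizing over $i$ and $r$, we find
$$e^{-\omega t_k}\mathsf e_k\le C\eta(1+t_k)+C\Delta\sum_{l<k}e^{-\omega t_l}\mathsf e_l.$$
The discrete Gronwall inequality gives the claimed bound. In particular $\mathsf e_k<1$, which closes the induction. ∎

## 5. Optimal data-efficiency

A *predictor* is any rule that estimates $x(T)$ from $x^0$, the sites, and the values of all $f_i$ and $G_{ij}$ on $X_i$. These values determine the gEDMD data for every dictionary and every input. Predictors need not be Koopman models.

We call the sites *$\varepsilon$-sufficient* if some predictor has maximum-norm error at most $\varepsilon$ for all systems in $\mathcal F(M)$ and all admissible $x^0$. We consider two data requirements:

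- $m_{\rm det}(\varepsilon)$ is the least $m$ for which $\varepsilon$-sufficient sites with $|X_i|\le m$ exist.
- $m_{\rm iid}(\varepsilon,\delta)$ is the least $m$ for which $m$ uniform sites per subsystem, all independent, are $\varepsilon$-sufficient on an event of probability at least $1-\delta$.

**Theorem 5.1.** *There are $c,C,\varepsilon_0>0$, depending only on $d,\tau,M,T$, such that the following holds for every digraph on $s$ vertices, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\frac18$.*

1. *Freely chosen sites satisfy $c\,\varepsilon^{-d/\alpha}\le m_{\rm det}(\varepsilon)\le C\varepsilon^{-d/\alpha}$.*
2. *Random sites satisfy*
$$c\,\varepsilon^{-d/\alpha}\log\frac{s}{\varepsilon\delta}\ \le\ m_{\rm iid}(\varepsilon,\delta)\ \le\ C\varepsilon^{-d/\alpha}\log\frac{s}{\varepsilon\delta}.$$
3. *Suppose that a measurable predictor using $m$ random sites per subsystem has error at most $\varepsilon$ with probability at least $1-\delta$, separately for each fixed system and admissible initial state. Then still $m\ge c\,\varepsilon^{-d/\alpha}\log(s/\delta)$.*

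*Algorithm 1 attains both upper bounds on all of $[0,T]$, with at most $C\varepsilon^{-d/\alpha}$ observables per subsystem.*

*Proof.* *Upper bounds.* By Theorem 4.5, fill distance at most $h=c_1\varepsilon^{1/\alpha}$ suffices if $c_1$ is small. Divide $\mathbb X$ into $J_0=\lceil2\pi/h\rceil^d$ congruent cubes. One site in each cube gives this fill distance. For random sites, the probability that some $X_i$ misses some cube is at most $sJ_0e^{-m/J_0}$. This is at most $\delta$ once $m\ge J_0\log(sJ_0/\delta)$.

*Indistinguishable systems.* Fix $b\in C_c^\infty((-1,1)^d)$ with $b=1$ on $[-\frac12,\frac12]^d$. Put
$$a=\min\Big\{\frac M{\|b\|_{H^\tau}},\frac1{2T}\Big\},\qquad r=\Big(\frac{3\varepsilon}{aT}\Big)^{1/\alpha},\qquad w_y=ar^\alpha\,b\Big(\frac{\cdot-y}r\Big)e_1.$$
For small $\varepsilon_0$ we have $r\le1$. Since $|w_y|_k=ar^{\tau-k}|b|_k$, it follows that $\|w_y\|\le M$.

The cube $[-1,1]^d$ contains $J=\lfloor1/r\rfloor^d$ disjoint cubes $U_y=y+(-r,r)^d$. Suppose that $X_i$ misses one of them. Compare the zero system with the system in which $f_i=w_y$ and all other fields vanish. Both produce the same data.

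Start subsystem $i$ at $y$ and all others at $0$. In the first system $x_i\equiv y$. In the second, $x_i(t)=y+ar^\alpha te_1$, because $ar^\alpha T\le r/2$ keeps the trajectory in the region where $w_y$ is constant. The initial state is admissible for both systems, and the final states differ by $3\varepsilon$. So the sites are not $\varepsilon$-sufficient. This gives $m_{\rm det}\ge J$ and proves (1).

*Random sites.* Let $Z$ count the pairs $(i,y)$ with $X_i\cap U_y=\emptyset$, and put $p=(r/\pi)^d<\frac12$. Then
$$\mathbb EZ=sJ(1-p)^m\ge sJe^{-2pm}.$$
The events counted by $Z$ are pairwise nonpositively correlated, since $(1-2p)^m\le(1-p)^{2m}$. Hence $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$, and the Cauchy–Schwarz inequality gives
$$\mathbb P(Z>0)\ge\frac{\mathbb EZ}{1+\mathbb EZ}.\tag{5.1}$$
Sufficiency with probability $1-\delta$ therefore forces $\mathbb EZ\le2\delta$. Thus $m\ge(2p)^{-1}\log(sJ/(2\delta))$, which proves (2) for small $\varepsilon_0$.

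*Fixed systems.* Take $x^0=0$ and zero couplings. Choose each $f_i$ independently and uniformly from $\{0,w_0\}$. Now let $Z$ count the indices $i$ with $X_i\cap U_0=\emptyset$. Conditionally on any sites with $Z>0$, the predictor errs by more than $\varepsilon$ with probability at least $\frac12$. Hence $\mathbb P(Z>0)\le2\delta$. Inequality (5.1) holds for this $Z$ as well and gives $se^{-2pm}\le\mathbb EZ\le4\delta$. Since $s/\delta\ge8$, we conclude that $m\ge(6p)^{-1}\log(s/\delta)$. ∎

The exponent involves only the dimension of one subsystem. The term $\log s$ is the cost of sampling the subsystems independently, and it disappears if they share one set of sites.

## 6. Conclusion and outlook

Modularized gEDMD needs neither acyclicity nor a small-gain condition. With suitable dictionaries, the coupled bilinear models converge to the true trajectories, with constants independent of the size and topology of the network for given $M$. After de-aliasing, their data requirement has the optimal order.

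Several questions remain open. We do not know whether the exponent $\alpha-1$ for splines is sharp. For a fixed system and initial state, the bounds of Theorem 5.1 match when $s/\delta$ is at least a fixed positive power of $1/\varepsilon$, and otherwise differ by at most a factor of order $\log(1/\varepsilon)$. Finally, our data are exact and are taken with frozen neighbour states, as in the definition of the local generators in [1]. Noisy data and data from one trajectory of the coupled network are not covered.

## References

[1] Y. Guo, M. Schaller, K. Worthmann, S. Streif. Modularized data-driven approximation of the Koopman operator and generator. arXiv:2408.12277, 2024.

[2] M. O. Williams, I. G. Kevrekidis, C. W. Rowley. A data-driven approximation of the Koopman operator: extending dynamic mode decomposition. *J. Nonlinear Sci.* 25, 2015.

[3] S. Klus, F. Nüske, S. Peitz, J.-H. Niemann, C. Clementi, C. Schütte. Data-driven approximation of the Koopman generator: model reduction, system identification, and control. *Physica D* 406, 2020.

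[4] F. Nüske, S. Peitz, F. Philipp, M. Schaller, K. Worthmann. Finite-data error bounds for Koopman-based prediction and control. *J. Nonlinear Sci.* 33, 2023.

[5] L. Llamazares-Elias, S. Llamazares-Elias, J. Latz, S. Klus. Data-driven approximation of Koopman operators and generators: convergence rates and error bounds. arXiv:2405.00539, 2024.

[6] D. Fassler, R. Morris, J. Bramburger, S. Brugiapaglia. Finite-data error bounds for approximating the Koopman operator: sampling measures, super-polynomial convergence and regularization. arXiv:2609.31817, 2026.

[7] C. Zhang, E. Zuazua. A quantitative analysis of Koopman operator methods for system identification and predictions. *C. R. Mécanique* 351(S1), 2023.

[8] F. Köhne, F. M. Philipp, M. Schaller, A. Schiela, K. Worthmann. $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. *SIAM J. Appl. Dyn. Syst.* 24, 2025.

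[9] R. Strässer, M. Schaller, J. Berberich, K. Worthmann, F. Allgöwer. Kernel-based error bounds of bilinear Koopman surrogate models for nonlinear data-driven control. arXiv:2503.13407, 2025.

[10] A. Čukarska, M. Gollwitzer, V. M. Li, V. Fediukov, Z. Monfared, F. Dietrich. Data-driven random-feature approximation of Koopman generators of nonlinear continuous-time systems. arXiv:2610.39897, 2026.

[11] G. Conradie, N. Boullé, J.-C. Loiseau, S. L. Brunton, M. J. Colbrook. Trustworthy Koopman operator learning: invariance diagnostics and error bounds. arXiv:2603.15091, 2026.

[12] T. Kato, G. Ponce. Commutator estimates and the Euler and Navier–Stokes equations. *Comm. Pure Appl. Math.* 41, 1988.

[13] R. J. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98, 1989.

[14] S. A. Orszag. On the elimination of aliasing in finite-difference schemes by filtering high-wavenumber components. *J. Atmos. Sci.* 28, 1971.

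[15] K. Gröchenig. Reconstruction algorithms in irregular sampling. *Math. Comp.* 59, 1992.

[16] M. Ikeda, I. Ishikawa, C. Schlosser. Koopman and Perron–Frobenius operators on reproducing kernel Banach spaces. *Chaos* 32, 2022.

[17] R. B. Platte, T. A. Driscoll. Eigenvalue stability of radial basis function discretizations for time-dependent problems. *Comput. Math. Appl.* 51, 2006.

[18] D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* 44, 2024.

[19] J. Duchon. Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In *Constructive Theory of Functions of Several Variables*, Lecture Notes in Math. 571, Springer, 1977.

[20] P. Schmitz, L. Bold, F. M. Philipp, M. Rosenfelder, P. Eberhard, H. Ebel, K. Worthmann. Excitation of control-affine systems and Koopman error bounds. arXiv:2511.03734, 2025.

[21] S. C. Brenner, L. R. Scott. *The Mathematical Theory of Finite Element Methods*, 3rd ed. Springer, 2008.

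## Appendix A. Auxiliary results

Both lemmas are of a standard type. Their constants depend only on $d$ and $\tau$.

**Lemma A.1.** *Let $D$ be the torus or $\Omega$. Let $u\in H^{\tau+1}(D)$ and $G\in H^\tau(D;\mathbb R^d)$, where $G$ has compact support if $D=\Omega$. Then $G\cdot\nabla u\in H^\tau(D)$ and*
$$|(G\cdot\nabla u,u)_{\tau,D}|\le C\|G\|_{H^\tau(D)}\|u\|_{H^\tau(D)}^2.$$

*Proof.* The first claim holds because $H^\tau(D)$ is an algebra. For $|\gamma|=\tau$,
$$\partial^\gamma(G\cdot\nabla u)=G\cdot\nabla\partial^\gamma u+\sum_{0\ne\beta\le\gamma}\binom\gamma\beta\,\partial^\beta G\cdot\nabla\partial^{\gamma-\beta}u.$$
Tested against $\partial^\gamma u$, the first term gives $-\frac12\int_D\operatorname{div}G\,|\partial^\gamma u|^2$. Here $\|\operatorname{div}G\|_\infty\le C\|G\|_{H^\tau}$.

In each remaining term, the two factors are bounded in $H^{\tau-|\beta|}$ and $H^{|\beta|-1}$ by $C\|G\|_{H^\tau}$ and $C\|u\|_{H^\tau}$, respectively. These two orders are nonnegative and sum to $\tau-1>d/2$. The Sobolev and Hölder inequalities therefore bound the product in $L^2$ by $C\|G\|_{H^\tau}\|u\|_{H^\tau}$. ∎

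**Lemma A.2.** *There is $h_0>0$ such that every finite $X\subset\mathbb X$ of fill distance at most $h\le h_0$ is unisolvent. Moreover, there is a linear map $Q$ from functions on $X$ to $C^\infty(\mathbb K)$ that reproduces $\mathcal P$ and satisfies*
$$\|Qu\|_{\infty,\mathbb K}\le C\max_X|u|,\tag{A.1}$$
$$\|u-Qu\|_{\infty,\mathbb K}\le Ch^{\alpha-1}\|u\|_{H^{\tau-1}(\Omega)},\tag{A.2}$$
$$\|\nabla(u-Qu)\|_{\infty,\mathbb K}\le Ch^{\alpha-1}\|u\|_{H^\tau(\Omega)}.\tag{A.3}$$

*Proof.* Fix a unisolvent set of $\dim\mathcal P$ nodes in the open unit cube. By continuity of the Vandermonde determinant, there is $\varrho>0$ such that moving each node by at most $\varrho$ leaves a unisolvent set in the cube, with uniformly bounded Lagrange polynomials. Put $h_0=\varrho(\pi-3)$ and $\ell=h/\varrho$.

Consider the cubes $K$ of side $\ell$ that have centres in $\frac\ell2\mathbb Z^d$ and meet $\mathbb K$. They lie in $\mathbb X$ and have bounded overlap. Choose a subordinate smooth partition of unity $(\zeta_K)$ on $\mathbb K$ with $|\nabla\zeta_K|\le C/\ell$.

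Rescale the nodes to $K$ and replace each by a site within distance $h=\varrho\ell$. These sites are unisolvent, and hence so is $X$. Let $I_K$ be polynomial interpolation at these sites, and put
$$Qu=\sum_K\zeta_K\,I_Ku.$$
Then $Q$ reproduces $\mathcal P$ and satisfies (A.1).

On a fixed cube, the Bramble–Hilbert lemma [21, Chapter 4] states that $\inf_{\deg p<k}\|u-p\|_{H^k}\le C|u|_k$. We combine it with the embeddings $H^{\tau-1}\subset C^0$ and $H^\tau\subset C^1$, and rescale. For $k\in\{\tau-1,\tau\}$ this gives
$$\|u-I_Ku\|_{\infty,K}\le C\ell^{k-d/2}|u|_{k,K},\qquad\|\nabla(u-I_Ku)\|_{\infty,K}\le C\ell^{\alpha-1}|u|_{\tau,K}.$$
Inserting these bounds into $u-Qu=\sum_K\zeta_K(u-I_Ku)$ and its gradient proves (A.2) and (A.3). ∎
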